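# Analytic spectral functions and exponentially small operator backflow at nonzero frequency in weakly disordered spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursion method and operator truncation algorithms rely on two expectations: that many-body spectral functions are smooth, and that large operators have little influence on small ones. We prove both at nonzero frequency for an arbitrary translation-invariant, finite-range spin chain, once every coupling has been perturbed by an independent static Gaussian of arbitrarily small width $\epsilon$. The interactions need not be weak or integrable. At infinite temperature, and in the thermodynamic limit, the disorder-averaged spectral function of a nonconserved local or extensive operator is real analytic and strictly positive for $\omega\ne0$. For extensive operators this is also the spectral function of almost every sample. In the same setting, damping or deleting the operator strings of weight above $\ell$ changes the Green's function at real $\omega\neq0$ by an amount exponentially small in $\ell$. A classical algorithm therefore computes it in time polynomial in the inverse precision, for fixed $\epsilon$ and $\omega$. We also deduce that the level-$n$ Green's function of the Lanczos algorithm tends to a universal white noise form at fixed nonzero frequencies, with no hypothesis on the spectral function. At finite temperature we prove that the averaged spectral function is infinitely differentiable for $\omega\ne0$, and this result also covers smooth bounded disorder.

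## I. Introduction

The linear response of a quantum system to an operator $A$ is encoded in the Green's function

$$G(z)=\Big(A\Big|\frac1{z-\mathcal L}\Big|A\Big),\qquad \mathcal L=[H,\cdot\,],\tag{1}$$

and in its spectral function $\Phi(\omega)=-2\operatorname{Im}G(\omega+i0)$. In an interacting system, repeated commutators with $H$ produce ever larger operators, and a practical calculation has to approximate them. The recursion method [1] does so by modelling the level-$n$ Green's function $G_n$, which describes the dynamics beyond the first $n$ Lanczos operators. Truncation algorithms [2,3] damp or delete long operator strings.

Each approach has a theory behind it. Lunt, Kriecherbauer, McLaughlin and von Keyserlingk [4] proved that $G_n$ has universal limits of random matrix type, provided that $\Phi$ is positive and analytic away from $\omega=0$ and has prescribed behavior at zero and infinity. Von Keyserlingk, Pollmann and Rakovszky [5] argued that the 'backflow' from strings of weight above $\ell$ is exponentially small in $\ell$. The first theory starts from hypotheses on $\Phi$ which, as its authors point out, cannot usually be checked for a many-body Hamiltonian. The second is not rigorous. We ask whether such statements can be derived from the Hamiltonian itself.

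Some restriction is necessary. Decoupled spins in a uniform field have a spectral function made of delta peaks, and even in clean chaotic chains there are arguments against exponential relaxation [6]. We therefore take any translation-invariant chain and add a small, independent, time-independent Gaussian error to each of its couplings.

This is enough at every nonzero frequency. At infinite temperature, the disorder-averaged spectral function of such a chain is analytic for $\omega\ne0$, and positive there unless $A$ is conserved (Theorem 1). In the same setting, backflow is exponentially small on the real frequency axis (Theorem 2), $\Phi(\omega)$ can be computed in polynomial time (Theorem 3), and $G_n$ is universal at fixed frequency (Theorem 4). Smoothness persists at all finite temperatures (Theorem 5).

### A. Relation to previous work

Rigorous work on the recursion method and on the associated orthogonal polynomials takes properties of the spectral measure or of the Lanczos coefficients as its input. This applies to Ref. [4], to the approximation theory of Ref. [7], and to the recent asymptotic results of Refs. [8,9]. It also applies to the local criteria for sine kernel universality in Ref. [10]. Here the input is the Hamiltonian.

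For general local Hamiltonians, the spectral weight is known to decay at least exponentially at high frequency [11]. Lieb–Robinson bounds give $\Phi$ smeared over a window $\eta$, at a cost $e^{O(1/\eta)}$ in one dimension [12]. Neither fact shows that $\Phi$ exists as a function. Truncation of Pauli strings is rigorously controlled for noisy circuits and for circuits with fresh random gates in each layer [13], whereas our dynamics is unitary and conserves energy. Analyticity of disorder averages is a classical subject for a single particle at strong disorder, where one deforms contours in a convergent expansion [14]. No such expansion is available here. To our knowledge, analyticity of $\Phi$ and exponential suppression of backflow have not been proved before for a general class of strongly interacting Hamiltonians.

Several of our tools are borrowed. Complex dilation is due to Aguilar, Balslev and Combes [15], and rescaling the random variables is the idea behind Klopp's Wegner estimates [16]. The cost of changing the law of many independent couplings underlies the correlation length bound of Ref. [17]. Our spatial decay estimate is of Combes–Thomas type [18]. The proof of Theorem 4 matches the left and right halves of the Lanczos chain, in the spirit of Breimesser, Pearson and Remling [19].

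## II. Synopsis

### A. A linear gain against a quadratic cost

Multiplying all couplings by $\lambda$ multiplies all frequencies by $\lambda$. Continuing to $\lambda=e^{i\theta}$, we can write the averaged Green's function at $z$ as an average of Green's functions at $e^{i\theta}z$, with a complex Gaussian weight. The couplings remain real, so the Hamiltonian remains Hermitian. This is why the interactions can be arbitrary.

The rotation lifts a real frequency $\omega>0$ to a height of about $\omega\theta$ above the axis. There, for small $\omega\theta$, the influence of sites at distance $r$ decays like $e^{-c\omega\theta r}$. The complex weight costs a factor $e^{C\theta^2/\epsilon^2}$ for each coupling involved, and in one dimension there are only $O(r)$ of these. The contribution from distance $r$ is thus roughly

$$\boxed{\exp\big[-r\,(c\,\omega\theta-C\theta^2/\epsilon^2)\big].}\tag{2}$$

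The gain is linear in $\theta$ and the cost is quadratic, so the gain wins at small angles, however weak the disorder. For $\omega\le1$, the choice $\theta\sim\epsilon^2\omega$ gives a decay rate of order $\epsilon^2\omega^2$.

### B. From smoothness to universality

Exponential convergence in the system size, combined with a real rescaling of the couplings, shows that a zero of $\Phi$ at $\omega\neq0$ would spread to an interval. Analyticity then gives strict positivity. As a result, all the functions $G_n$ continue to one common neighborhood of $\mathbb R\setminus\{0\}$. Below the axis they approach ratios of Lanczos polynomials, which are analytic in the whole lower half-plane. Liouville's theorem then forces the normalized limit to be constant.

### C. Future directions

*Zero frequency.* Our rate vanishes at $\omega=0$. We obtain no diffusion constants, and the backflow conjecture of Ref. [5] for dc transport remains open.

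*Higher dimensions.* The number of couplings within distance $r$ then grows faster than $r$, and the balance in Eq. (2) is lost.

*The full semicircle.* We do not establish the high-frequency asymptotics of $\Phi$ assumed in Ref. [4], so we do not determine $G_n(z)$ for $|z|$ of order $b_n$.

### D. Reader's guide

Sections III and IV fix the notation and the model. Sections V–IX state the results. All proofs are in the Supplemental Material, with the central argument in Section S2.

## III. Background

Except in Sections VIII and S4 we work at infinite temperature, with $(X|Y)=\operatorname{tr}[X^\dagger Y]/\operatorname{tr}[1]$. We write $\|X\|$ for the corresponding norm and $\|X\|_\infty$ for the operator norm. A *string* is a tensor product of elements of a fixed orthonormal single-site operator basis containing the identity. Its *weight* is the number of factors that are not the identity.

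For Hermitian $A$, the spectral measure $\mu$ is even, and

$$G(z)=\int\frac{d\mu(\omega)}{z-\omega},\qquad C(t)=\int e^{i\omega t}d\mu(\omega).$$

Where $\mu$ has a density, we write it as $\Phi/2\pi$.

Suppose $\mu$ has unit mass and infinite support. Its Lanczos coefficients $b_n>0$ and orthonormal polynomials obey $b_{n+1}p_{n+1}=zp_n-b_np_{n-1}$, with $p_0=1$ and $p_{-1}=0$. We use the following standard facts [20]. If $\int e^{\kappa|\omega|}d\mu<\infty$ for some $\kappa>0$, then $\mu$ is determined by its moments, and $\sum_n|p_n(z)|^2=\infty$ for nonreal $z$. The level-$n$ Green's function is then the Green's function of the even probability measure with coefficients $b_{n+1},b_{n+2},\dots$, and

$$G_0=G,\qquad G_n(z)=\frac1{z-b_{n+1}^2G_{n+1}(z)}.\tag{3}$$

All Green's functions are defined in the upper half-plane $\mathbb C_+$. Values elsewhere refer to analytic continuation from there.

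## IV. Statement of assumptions on the Hamiltonian

**Definition 1 (disordered chain).** Fix a local dimension $q$ and Hermitian two-site operators $h_1,\dots,h_m$ with $\sum_a\|h_a\|_\infty\le1$. Fix $\bar J_a\in[-1,1]$ and $0<\epsilon\le1$. On a ring of $L$ sites, let

$$H=\sum_{x\in\mathbb Z_L}H_x,\qquad H_x=\sum_{a=1}^mJ_{x,a}h_{x,a},\tag{4}$$

where $h_{x,a}$ is $h_a$ acting on the bond $(x,x+1)$. The $J_{x,a}$ are independent Gaussians with mean $\bar J_a$ and variance $\epsilon^2$. We denote their densities by $\rho_a$ and their average by $\mathbb E$.

The normalizations only fix the unit of energy. Any finite-range interaction can be put in this form by grouping sites. It matters that every term carries a random coupling.

**Definition 2 (observables).** Let $O_0$ be a traceless Hermitian operator on the sites $\{-1,0,1,2\}$. Its matrix elements are homogeneous polynomials, of a common degree $d\ge0$, in the couplings of the three bonds joining these sites. Let $O_x$ be its translate, with the couplings translated too. We take $A$ to be either the *local* operator $O_0$ or the *extensive* operator $L^{-1/2}\sum_xO_x$.

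**Example.** Taking the $h_a$ proportional to $Z_0Z_1$, $X_0$ and $Z_0$ gives the mixed field Ising chain, with slightly uneven bonds and fields. The XXZ chain is similar. Spin components have $d=0$, the XXZ spin current has $d=1$, and the energy current $i[H_{-1},H_0]$ has $d=2$. The results below therefore include ac conductivities.

Let $\mu_{L,J}$ be the spectral measure of $A$ in a given sample.

**Lemma 1 (thermodynamic limit).** As $L\to\infty$, $\mathbb E\mu_{L,J}$ converges weakly, and in all moments, to an even measure $\mu$ with a finite exponential moment. If $A$ is extensive and the rings use the first $L$ bonds of one infinite sample, then almost surely $\mu_{L,J}$ itself converges to $\mu$ in the same sense.

From now on $G$, $C(t)$ and $\Phi$ refer to $\mu$. We call $A$ *conserved* if $\int\omega^2d\mu=\lim_L\mathbb E\|[H,A]\|^2$ vanishes.

## V. Analyticity and positivity of the spectral function

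Put $c=2^{-22}/m$, a value we have not optimized, and define

$$\gamma(\omega)=c\,\epsilon^2\min(1,\omega^2),\qquad \Omega=\big\{\omega+iy:\ y>-c\,\epsilon^2|\omega|\min(1,|\omega|)\big\}.\tag{5}$$

The domain $\Omega$ contains $\mathbb C_+$ and $\mathbb R\setminus\{0\}$. Its boundary is a cone at high frequency and a parabola near the origin. In Theorems 1–3, the constant $C$ depends only on $q$, $m$ and the polynomial $O_0$.

**Theorem 1.** For every chain and observable as in Definitions 1 and 2, at infinite temperature:

1. $G$ continues analytically to $\Omega$, and $|G(z)|\le C\gamma(\omega)^{-4}$ there whenever $\omega=\operatorname{Re}z\ne0$. In particular
$$d\mu=\mu(\{0\})\,\delta_0+\Phi(\omega)\frac{d\omega}{2\pi},$$
with $\Phi$ real analytic on $\mathbb R\setminus\{0\}$.
2. If $A$ is not conserved, then $\Phi(\omega)>0$ for all $\omega\ne0$.

The first part excludes both delta peaks and singular continuous spectrum at nonzero frequency. It also puts any resonance of $G$ with real part $\omega$ at least $\gamma(\omega)$ below the real axis.

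## VI. Operator backflow and classical computation

### A. Exponential suppression of backflow

**Definition 3 (truncation).** A *truncation at length $\ell$* is a generator

$$\mathcal M=\mathcal D\mathcal L\mathcal D-i\Gamma,\qquad 0\le\mathcal D\le1,\quad\Gamma\ge0.\tag{6}$$

Here $\mathcal D$ and $\Gamma$ are nonrandom, translation invariant, and diagonal in the string basis. We require $\mathcal D=1$ and $\Gamma=0$ on every string that fits within $\ell$ consecutive sites.

This includes deleting all strings of weight or diameter above $\ell$. It includes damping them at arbitrary rates, as in continuous-time versions of Refs. [2,3], and the self-adjoint scheme $\mathcal{DLD}$ proposed in Ref. [4].

**Theorem 2.** In the setting of Theorem 1, let $10\le\ell\le L$ and let $\mathcal M$ be any truncation at length $\ell$. Then $\widetilde G_L(z)=\mathbb E(A|(z-\mathcal M)^{-1}|A)$ continues analytically to $\Omega$, and

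$$\boxed{|\widetilde G_L(z)-G(z)|\le C\gamma(\omega)^{-4}e^{-\gamma(\omega)\ell}}\tag{7}$$

for all $z\in\Omega$ with $\omega=\operatorname{Re}z\ne0$.

The bound holds at real frequencies without any broadening. It is uniform in the system size and in the damping rates, so no extrapolation to zero damping is needed. Taking $\mathcal M=\mathcal L$ and $\ell=L$ shows that the averaged spectral function $\Phi_L$ of a finite ring converges to $\Phi$ pointwise and exponentially fast for $\omega\neq0$.

### B. A polynomial-time algorithm

**Theorem 3.** In the setting of Theorem 1, fix $\omega\ne0$ and write $\gamma=\gamma(\omega)$. For $0<\delta<1$, a randomized classical algorithm computes $G(\omega)$ and $\Phi(\omega)$ to within $\delta$, with probability at least $2/3$, using at most $(C/\gamma\delta)^{C/\gamma}$ operations.

We count arithmetic steps, evaluations of elementary functions and Gaussian samples as single operations. The algorithm samples a segment of length $O(\log(1/\delta))$, evaluates its Green's function at a rotated frequency, and averages with a complex weight. The cost is polynomial in $1/\delta$, but the exponent diverges as $\epsilon\omega\to0$, and our constants are far from practical.

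## VII. Universality of the level-$n$ Green's function

Suppose $A$ is not conserved, and normalize $\mu$ to unit mass. For extensive $A$, Lemma 1 shows that the $b_n$ are the thermodynamic limits of the Lanczos coefficients of almost every sample. For local $A$, they are the Lanczos coefficients for the inner product $\mathbb E(\cdot|\cdot)$. Define an effective bandwidth from them by

$$\beta_0=0,\qquad\beta_n=\frac{4b_n^2}{2+\beta_{n-1}}.\tag{8}$$

**Theorem 4.** In the setting of Theorem 1, with $A$ not conserved, the following hold as $n\to\infty$.

1. Uniformly on compact subsets of $\{\operatorname{Im}z\ge0\}\setminus\{0\}$,
$$\boxed{\beta_nG_n(z)\to-2i.}\tag{9}$$
Moreover $\beta_n\to\infty$ and $\sqrt{\beta_{n-1}\beta_n}/2b_n\to1$.
2. Uniformly on compact subsets of $\mathbb R\setminus\{0\}$,
$$\frac{4\beta_n}{\beta_n^2\,p_n(\omega)^2+4b_n^2\,p_{n-1}(\omega)^2}\to\Phi(\omega).\tag{10}$$
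3. Let $K_n(x,y)=\sum_{k<n}p_k(x)p_k(y)$, fix $\omega\ne0$, and put $\sigma_n=\Phi(\omega)K_n(\omega,\omega)/2\pi$. Locally uniformly in $u,v\in\mathbb R$,
$$\frac{K_n(\omega+u/\sigma_n,\ \omega+v/\sigma_n)}{K_n(\omega,\omega)}\to\frac{\sin\pi(u-v)}{\pi(u-v)}.$$

Equation (9) is the form taken by the semicircle law of Ref. [4] at frequencies small compared with the bandwidth. It says that the fast space acts as white noise. Equation (10) says that the recursion method with the terminator $-2i/\beta_n$ converges on the real axis.

Under the hypotheses of Ref. [4] the bandwidth is asymptotic to $2b_n$. We prove this only for the geometric mean of consecutive bandwidths, which is why we use Eq. (8).

## VIII. Finite temperature and bounded disorder

In this section we also allow each $\rho_a$ to be a compactly supported $C^\infty$ density with $\int(\rho_a^{(j)})^2/\rho_a<\infty$ for all $j$. An arbitrarily narrow standard bump function is an example.

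Let $\langle\cdot\rangle_r$ be the Gibbs state at inverse temperature $\beta$ of the open chain $H^{(r)}=\sum_{|x|\le r}H_x$. Put $B_r=O_0$ in the local case and $B_r=\sum_{|x|<r}O_x$ in the extensive case. With time evolution generated by $H^{(r)}$, define

$$C_r(t)=\mathbb E\big[\langle B_rO_0(t)\rangle_r-\langle B_r\rangle_r\langle O_0\rangle_r\big].\tag{11}$$

**Theorem 5.** Take a chain and observable as in Section IV, with each $\rho_a$ either Gaussian or as above, and let $0\le\beta<\infty$. Then $C_r(t)$ converges locally uniformly, and as a tempered distribution, to a limit $C_\infty(t)$. The Fourier transforms of $C_r$ and $C_\infty$ are $C^\infty$ functions on $\mathbb R\setminus\{0\}$. On compact subsets of this set, their difference and each of its derivatives decay faster than every power of $r$.

Smoothness is therefore not an effect of the rare very strong or very weak bonds allowed by a Gaussian. We do not claim analyticity at $\beta>0$.

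## IX. The role of disorder

Decoupled spins in a field show that Theorem 1 fails at $\epsilon=0$, and that it fails for a local operator in a single sample. A conserved charge gives a pole at $\omega=0$. The next example shows that the power $\epsilon^2$ in Eq. (5) is also correct.

**Proposition 1.** Take qubits with $h_1=\frac i2(\sigma_0^+\sigma_1^--\sigma_0^-\sigma_1^+)$, $h_2=\frac12Z_0$ and $\bar J_1=\bar J_2=1$. Let $A$ be extensive with $O_0=\sigma_0^+\sigma_1^++\sigma_0^-\sigma_1^-$. Then at infinite temperature

$$C(t)-\tfrac12\cos2t\to0\quad\text{as }\epsilon^2(1+|t|)\to0.\tag{12}$$

Consequently, for any $0<p<2$ and $N>0$, and all small $\epsilon$, $G$ has no analytic continuation bounded by $\epsilon^{-N}$ on the disk $|z-2|\le\epsilon^p$.

---

# Supplemental Material

## S1. The thermodynamic limit: proof of Lemma 1

Let $\Lambda_r=\{-r,\dots,r+1\}$, taken modulo $L$, and let $P_r$ be the orthogonal projector onto operators supported in $\Lambda_r$. Then $P_1O_0=O_0$, and $P_r=1$ once $2r+2\ge L$.

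Put $B=O_0$ in the local case and $B=\sum_xO_x$ in the extensive case. Translation invariance of the disorder gives

$$\mathbb E(A|f(\mathcal M)|A)=\mathbb E(B|f(\mathcal M)|O_0)\tag{S1}$$

for powers and resolvents of any truncation $\mathcal M$, including $\mathcal L$. Since $O_x$ is traceless, $P_rO_x=0$ unless $|x|\le r+2$. Thus $P_rB$ has at most $2r+5$ terms and involves only the bonds $|x|\le r+3$. It does not depend on $L$ when $L\ge2r+8$.

The operator $\mathcal L^kO_0$ is supported in $\Lambda_{k+1}$. So for large $L$, the quantity $Y_k=(B|\mathcal L^k|O_0)$ is a fixed polynomial in the couplings with $|x|\le k+4$. It satisfies

$$|Y_k|\le\|P_{k+1}B\|\,\|O_0\|\,(2S)^k,\qquad S=\sum_{|x|\le k+1}\|H_x\|_\infty .$$

By independence, $\mathbb ES^{2k}\le(2k)!\,\mathbb Ee^S\le(2k)!\,C^{k+1}$. Cauchy–Schwarz then gives $\mathbb E|Y_k|\le C^{k+1}k!$. By the method of moments, $\mathbb E\mu_{L,J}$ converges weakly to a measure $\mu$ with moments $\mathbb EY_k$. This measure is even and has a finite exponential moment.

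In the extensive case, the $k$th moment of $\mu_{L,J}$ is the average of the $L$ translates of $Y_k$ around the ring. Only $O(k)$ translates cross the point where the ring is closed. They have bounded second moments, so their sum is almost surely $o(L)$ by the Borel–Cantelli lemma. The average of the others converges almost surely to $\mathbb EY_k$ by the ergodic theorem. The method of moments applies again. ∎

## S2. Complex scaling of the disorder: proofs of Theorems 1–3

Fix a ring and a truncation. For $r\ge1$, $\operatorname{Re}\lambda>0$ and $\eta=\operatorname{Im}\zeta>0$, define

$$\mathcal M_r=P_r(\mathcal{DLD}-i\lambda\Gamma)P_r,\qquad g_r(\zeta,\lambda,J)=(B|(\zeta-\mathcal M_r)^{-1}|O_0).$$

The imaginary part of $\zeta-\mathcal M_r$ is at least $\eta$, so

$$\|(\zeta-\mathcal M_r)^{-1}\|\le\frac1\eta,\qquad|g_r|\le\frac{\|P_rB\|\,\|O_0\|}{\eta}.\tag{S2}$$

The function $g_r$ depends only on the couplings with $|x|\le r+3$. Put $\bar g_r(z)=\mathbb Eg_r(z,1,J)$. By (S1), $\bar g_r=\widetilde G_L$ once $2r+2\ge L$.

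### S2.1. Spatial decay in a fixed sample

**Lemma S1.** Let $2r+2<L$ and $w_j=2\|H_{-j-1}\|_\infty+2\|H_{j+1}\|_\infty$. Then

$$|g_{r+1}-g_r|\le\frac{2w_r}{\eta^2}\,\|P_{r+1}B\|\,\|O_0\|\prod_{j=1}^{r-1}\frac{4w_j}{4w_j+\eta}.\tag{S3}$$

*Proof.* Let $\Pi_1=P_1$ and $\Pi_j=P_j-P_{j-1}$ for $j\ge2$. These projectors commute with $\mathcal D$ and $\Gamma$. The Liouvillian is self-adjoint and maps the range of $P_j$ into that of $P_{j+1}$. Hence $\mathcal M_r$ is block tridiagonal, with off-diagonal blocks $T_j=\Pi_{j+1}\mathcal{DLD}\Pi_j$ and $T_j^\dagger$. Only the two bonds leaving $\Lambda_j$ contribute to $T_j$, so $\|T_j\|\le w_j$. We may assume $w_j>0$, by increasing it slightly and taking a limit.

Define $s_j$ by $e^{s_j}=1+\eta/4w_j$, so that $w_j\sinh s_j\le\eta/4$. On the range of $P_r$, let

$$W=\sum_{j\le r}e^{s_1+\dots+s_{j-1}}\Pi_j .$$

Conjugation by $W$ leaves the diagonal blocks of $\mathcal M_r$ unchanged. It turns the off-diagonal part into

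$$\sum_j\cosh s_j\,(T_j+T_j^\dagger)+\sum_j\sinh s_j\,(T_j-T_j^\dagger).$$

The first sum is self-adjoint. The $T_j$ have mutually orthogonal domains and mutually orthogonal ranges, so the second sum has norm at most $2\max_jw_j\sinh s_j\le\eta/2$. Therefore $W(\zeta-\mathcal M_r)W^{-1}$ has imaginary part at least $\eta/2$.

Put $u_r=(\zeta-\mathcal M_r)^{-1}O_0$. Since $WO_0=O_0$, we get $\|Wu_r\|\le2\|O_0\|/\eta$, and so

$$\|\Pi_ru_r\|\le\frac{2\|O_0\|}{\eta}\prod_{j=1}^{r-1}e^{-s_j}.$$

Finally, $u_{r+1}-u_r=(\zeta-\mathcal M_{r+1})^{-1}T_ru_r$. Pairing this with $B$ and using (S2) gives (S3). ∎

### S2.2. Rotating the couplings

Take a set of $N$ couplings that contains all those on which $g_r$ depends. Let $\rho^\lambda(J)=\prod\lambda^{-1}\rho_a(J_{x,a}/\lambda)$, with the product over this set.

**Lemma S2.** The function $\bar g_r$ continues analytically to the sector $-\frac14<\arg z<\pi+\frac14$. If $|\theta|\le\frac14$, $\lambda=e^{i\theta}$ and $\operatorname{Im}(\lambda z)>0$, then

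$$\bar g_r(z)=\lambda^{1-2d}\int_{\mathbb R^N}g_r(\lambda z,\lambda,J)\,\rho^\lambda(J)\,dJ.\tag{S4}$$

Moreover $\int|\rho^\lambda|\,dJ\le e^{2N\theta^2/\epsilon^2}$. Under the probability density proportional to $|\rho^\lambda|$, whose average we denote by $\mathbb E_\theta$, the couplings are independent Gaussians with $\mathbb E_\theta J_{x,a}^2\le4$.

*Proof.* The Liouvillian is linear in $J$, while $B$ and $O_0$ are homogeneous of degree $d$. So for $\lambda>0$,

$$g_r(z,1,J)=\lambda^{1-2d}g_r(\lambda z,\lambda,\lambda J).$$

A change of variables gives (S4) for $\lambda>0$ and $z\in\mathbb C_+$.

For $|\arg\lambda|<\pi/4$ the weight $\rho^\lambda$ has Gaussian decay, and the bound (S2) grows only polynomially in $J$. The right side of (S4) is therefore jointly analytic on $\{|\arg\lambda|<\pi/4,\ \operatorname{Im}(\lambda z)>0\}$. For fixed $z\in\mathbb C_+$, the allowed $\lambda$ form a sector containing $(0,\infty)$, so the right side is constant on that sector. Setting $\lambda=e^{i\theta}$ now continues $\bar g_r$ to the half-plane $\operatorname{Im}(e^{i\theta}z)>0$. Different angles give consistent continuations, since any two of these half-planes meet in a sector containing $i$.

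To evaluate $|\rho^\lambda|$, complete the square:

$$\operatorname{Re}(e^{-i\theta}J-\bar J)^2=\cos2\theta\Big(J-\frac{\bar J\cos\theta}{\cos2\theta}\Big)^2-\frac{\bar J^2\sin^2\theta}{\cos2\theta}.$$

Each factor of $|\rho^\lambda|$ is thus a Gaussian density of mean $\bar J_a\cos\theta/\cos2\theta$ and variance $\epsilon^2/\cos2\theta$, multiplied by

$$(\cos2\theta)^{-1/2}\exp\frac{\bar J_a^2\sin^2\theta}{2\epsilon^2\cos2\theta}.$$

For $|\theta|\le\frac14$ we have $\cos2\theta\ge0.87$ and $-\frac12\log\cos2\theta\le1.1\,\theta^2$. Both bounds follow, since $|\bar J_a|\le1$ and $\epsilon\le1$. ∎

### S2.3. Proof of Theorem 1(1) and Theorem 2

Apply (S4) to $g_r$ and $g_{r+1}$ with a common set of at most $m(2r+9)$ couplings, and put $\eta=\operatorname{Im}(e^{i\theta}z)$. The variables $w_1,\dots,w_r$ involve distinct bonds, so they are independent, and $\mathbb E_\theta w_j\le8$. By Jensen's inequality,

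$$\mathbb E_\theta\Big(\frac{4w_j}{4w_j+\eta}\Big)^2\le\mathbb E_\theta\frac{4w_j}{4w_j+\eta}\le\frac1{1+\eta/32}.$$

The remaining factor $w_r\|P_{r+1}B\|\|O_0\|$ in (S3) has $\mathbb E_\theta$ mean square at most $Cr^2$. Cauchy–Schwarz gives

$$|\bar g_{r+1}(z)-\bar g_r(z)|\le\frac{Cr}{\eta^2}\exp\Big[\frac{2m(2r+9)\theta^2}{\epsilon^2}\Big]\Big(1+\frac\eta{32}\Big)^{-(r-1)/2}.\tag{S5}$$

This also holds when $2r+2\ge L$, since the left side then vanishes.

Now let $z=\omega+iy\in\Omega$ with $\omega\ne0$, and write $\gamma=\gamma(\omega)$. Choose

$$\theta=\operatorname{sgn}(\omega)\,\frac{\epsilon^2\min(1,|\omega|)}{2^{11}m}.$$

By Eq. (5), $y\ge-|\theta\omega|/4$. Hence $\eta=\omega\sin\theta+y\cos\theta\ge|\theta\omega|/2\ge2^{10}\gamma$. The gain and the cost per unit of $r$ in (S5) are

$$\tfrac12\log(1+\eta/32)\ge\tfrac12\log(1+32\gamma)\ge8\gamma,\qquad 4m\theta^2/\epsilon^2=4\gamma.$$

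So (S5) is at most $Cr\gamma^{-2}e^{-4\gamma r}$. Summing over $r$ gives

$$|\bar g_r(z)-\bar g_s(z)|\le C\gamma^{-4}e^{-2\gamma s}\qquad(r\ge s\ge1),\tag{S6}$$

uniformly in the ring and the truncation.

If $2s+8\le\ell\le L$, then $\mathcal DP_s=P_s$ and $\Gamma P_s=0$. In that case $\bar g_s$ depends neither on $L$ nor on the truncation, and we call it $g_s^\infty$. By (S6), the functions $g_s^\infty$ converge locally uniformly on $\Omega\setminus i\mathbb R$ to an analytic function $g^\infty$, with

$$|g^\infty-g_s^\infty|\le C\gamma^{-4}e^{-2\gamma s}.\tag{S7}$$

Taking $s=\lfloor\ell/2\rfloor-4$ and $r\ge L$ in (S6), and using (S7), gives

$$|\widetilde G_L-g^\infty|\le C\gamma^{-4}e^{-\gamma\ell}.$$

For $\mathcal M=\mathcal L$ and $\ell=L\to\infty$, Lemma 1 identifies $g^\infty$ with $G$ on $\mathbb C_+\setminus i\mathbb R$. Since $\Omega\cap i\mathbb R\subset\mathbb C_+$, this continues $G$ to all of $\Omega$. It also proves Theorem 2, because $\Omega$ lies in the sector of Lemma S2.

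Equations (S2) and (S4) give $|g_1^\infty|\le C/\gamma$, so $|G|\le C\gamma^{-4}$ by (S7). The decomposition of $\mu$ follows by Stieltjes inversion. ∎

### S2.4. Strict positivity: proof of Theorem 1(2)

Suppose that $\Phi(\omega_0)=0$ for some $\omega_0>0$. Here $K$ denotes constants that may depend on $\epsilon$ and $\omega_0$, but not on $L$. By Theorem 2 there is $\kappa>0$ such that $|\Phi_L-\Phi|\le Ke^{-\kappa L}$ near $\omega_0$. Since $\Phi$ is analytic and nonnegative, it vanishes to at least second order at $\omega_0$. So with $\delta=e^{-\kappa L/2}$ and $I=[\omega_0,\omega_0+\delta]$,

$$\mathbb E\mu_{L,J}(I)\le K\delta^3.\tag{S8}$$

For real $\lambda$ near $1$, homogeneity gives $\mu_{L,J}(\lambda I)=\lambda^{2d}\mu_{L,J/\lambda}(I)$. Let $R_\lambda$ be the density of the law of $J/\lambda$ relative to that of $J$. By independence, $\mathbb ER_\lambda^4=\phi(\lambda)^L$, where $\phi$ is a Gaussian integral and is smooth near $1$. Also $\phi\ge1=\phi(1)$ by Jensen's inequality, so $\phi(\lambda)\le e^{K(\lambda-1)^2}$ near $1$. Using $\mu_{L,J}(I)\le\|A\|\,\mu_{L,J}(I)^{1/2}$, Hölder's inequality and (S8),

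$$\begin{aligned}\mathbb E\mu_{L,J}(\lambda I)&=\lambda^{2d}\,\mathbb E[R_\lambda\,\mu_{L,J}(I)]\\&\le\lambda^{2d}(\mathbb ER_\lambda^4)^{1/4}(\mathbb E\|A\|^4)^{1/4}\big(\mathbb E\mu_{L,J}(I)\big)^{1/2}\\&\le K\sqrt L\,e^{KL(\lambda-1)^2}\delta^{3/2}.\end{aligned}$$

Divide by $\delta$ and let $L\to\infty$. The left side tends to $\lambda\Phi(\lambda\omega_0)/2\pi$. The right side tends to zero if $K(\lambda-1)^2<\kappa/4$. Thus $\Phi$ vanishes near $\omega_0$, and hence on $\mathbb R\setminus\{0\}$ by analyticity and evenness. Then $\mu$ is concentrated at zero, so $A$ is conserved. ∎

### S2.5. Proof of Theorem 3

By (S7) we can choose $r=O(\gamma^{-1}\log(C/\gamma\delta))$ so that $|G(\omega)-g_r^\infty(\omega)|\le\delta/4$. Evaluate $g_r^\infty(\omega)$ from (S4), with $N=m(2r+7)$ and the new angle $\theta=\operatorname{sgn}(\omega)\,\epsilon/(4\sqrt N)$. Then $\int|\rho^\lambda|\le e^{1/8}$.

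Draw $J$ from the Gaussian law $\mathbb E_\theta$ and compute

$$\lambda^{1-2d}\,g_r(\lambda\omega,\lambda,J)\,\frac{\rho^\lambda(J)}{|\rho^\lambda(J)|}\int|\rho^\lambda| .$$

This is an unbiased estimator of $g_r^\infty(\omega)$. By (S2), its mean square is at most $Cr^3/(\epsilon\omega)^2\le Cr^3/\gamma$. By Chebyshev's inequality, an average of $O(r^3/\gamma\delta^2)$ samples has error at most $\delta/4$ with probability at least $2/3$. Each sample requires solving one linear system of dimension $q^{4r+4}$. This gives the stated cost, and $\Phi=-2\operatorname{Im}G$ is obtained to within $\delta$. ∎

## S3. The level-$n$ Green's function: proof of Theorem 4

### S3.1. A common domain of analyticity

Put $F_n=-G_n$. Each $F_n$ maps $\mathbb C_+$ into $\mathbb C_+$, and Eq. (3) becomes

$$b_{n+1}^2F_{n+1}=-z-1/F_n.\tag{S9}$$

Let $V$ be the component of $\{z\in\Omega:\operatorname{Im}F_0(z)>0\}$ that contains $\mathbb C_+$. By Theorem 1 it contains $\mathbb R\setminus\{0\}$. If $\operatorname{Im}z\le0$ and $\operatorname{Im}F_n(z)>0$, then the right side of (S9) has positive imaginary part. By induction, every $F_n$ continues to an analytic map $V\to\mathbb C_+$.

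For $n\geq1$, the functions $v_n=-p_n/(b_np_{n-1})$ also obey (S9), and $v_1=-z/b_1^2$. They therefore map the lower half-plane $\mathbb C_-$ into $\mathbb C_+$. Comparing (S9) with Eq. (8) gives $v_n(-i)=2i/\beta_n$.

### S3.2. Matching the two half-planes

For $u,v\in\mathbb C_+$, let

$$\Delta(u,v)=\frac{|u-v|^2}{\operatorname{Im}u\,\operatorname{Im}v}.$$

This is an increasing function of the hyperbolic distance. It is invariant under positive rescaling and under $u\mapsto-1/u$, applied to both arguments.

Fix $z\in V$ with $\operatorname{Im}z=-y<0$, and put $S_n=\sum_{k<n}|p_k(z)|^2$. The Christoffel–Darboux formula gives $\operatorname{Im}(-1/v_n)=yS_n/|p_n|^2$. Adding $-z$ in (S9) multiplies this imaginary part by $S_{n+1}/S_n$. It also increases the imaginary part of $-1/F_n$, and preserves the difference between the two. Hence

$$\Delta(F_{n+1},v_{n+1})\le\frac{S_n}{S_{n+1}}\Delta(F_n,v_n).$$

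Lemma 1 implies $S_n\to\infty$, as recalled in Section III. Therefore

$$\Delta(F_n,v_n)\to0\quad\text{on }V\cap\mathbb C_-.\tag{S10}$$

By evenness, $F_n(i)=is_n$ with $0<s_n<1$. Consider the functions

$$\frac{F_n-is_n}{F_n+is_n}\ \text{ on }V,\qquad\frac{v_n-is_n}{v_n+is_n}\ \text{ on }\mathbb C_- .$$

They are bounded by one. By Montel's theorem, every subsequence has a further subsequence along which both converge locally uniformly. By (S10), the two limits agree on $V\cap\mathbb C_-$. Together they define a bounded analytic function on $V\cup\mathbb C_-=\mathbb C\setminus\{0\}$. The singularity at the origin is removable, so this function is constant, and it vanishes at $i$.

It follows that, along the full sequence, $F_n/s_n\to i$ locally uniformly on $V$ and $v_n(-i)/s_n\to i$. The second limit says $\beta_ns_n\to2$, and the first then gives Eq. (9).

Next, (S9) reads $b_{n+1}^2F_nF_{n+1}=-1-zF_n$. The ratio of the left sides at $z=2i$ and $z=i$ tends to one. The right sides are $2s_n[1+o(1)]-1$ and $s_n-1$, so $s_n\to0$ and $\beta_n\to\infty$. Equation (8) now gives $\beta_{n-1}\beta_n/4b_n^2\to1$. This proves part 1.

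### S3.3. Real frequencies

Let $D_n=p_n+b_nF_np_{n-1}$, with $D_0=1$. The two recursions give $b_{n+1}D_{n+1}=-D_n/F_n$. For real $\omega\ne0$ they also give $b_{n+1}^2\operatorname{Im}F_{n+1}=\operatorname{Im}F_n/|F_n|^2$. So $\operatorname{Im}F_n/|D_n|^2$ is independent of $n$, and

$$\Phi(\omega)=\frac{2\operatorname{Im}F_n(\omega)}{|p_n(\omega)+b_nF_n(\omega)p_{n-1}(\omega)|^2}.$$

Insert $F_n=(2i/\beta_n)[1+o(1)]$. Since $p_n(\omega)$ and $p_{n-1}(\omega)$ are real, the denominator is $[p_n^2+(2b_n/\beta_n)^2p_{n-1}^2][1+o(1)]$, locally uniformly. This proves part 2.

Ref. [10] proves the limit in part 3 for any measure that is determined by its moments, at any point where it has a continuous positive density. Lemma 1 and Theorem 1 supply both conditions. ∎

## S4. Finite temperature: proof of Theorem 5

In this section constants may depend on $\beta$, $O_0$ and the densities. A quantity is *negligible* if it is $O(r^{-N})$ for every $N$.

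We use three known results about open chains with $\|H_x\|_\infty\le K$, where $K\ge1$. Put $\xi=e^{C(1+\beta K)}$, with $C$ independent of $K$ and of the length of the chain.

- **(a) Lieb–Robinson bound [12].** If $X$ is supported in $\Lambda_1$, its evolutions under $H^{(l)}$ and $H^{(r)}$, $r\ge l$, differ in operator norm by at most $C\|X\|_\infty e^{CK|t|-l}$.
- **(b) Clustering [21].** If $X$ is supported a distance $l$ to the left of $Y$, then $|\langle XY\rangle-\langle X\rangle\langle Y\rangle|\le C\|X\|_\infty\|Y\|_\infty e^{-\sqrt{l/\xi}}$. This is the cited theorem applied to $H/K$ at inverse temperature $\beta K$.
- **(c) Quantum belief propagation [22].** If $V$ is a single bond term with $\|V\|_\infty\le K$, then $e^{-\beta(H+V)}=Re^{-\beta H}R^\dagger$ with $\|R^{\pm1}\|_\infty\le\xi$. For each $l$ there is an operator $R_l$, supported within distance $l$ of $V$, with $\|R-R_l\|_\infty\le\xi e^{-l/\xi}$.

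For large $r$, take $K=(\log r)^{2/3}$, so that $\xi=r^{o(1)}$. Call a sample *good* if $|J_{x,a}|\le K$ for all $a$ and all $|x|\le r+1$. The other samples have probability at most $Cre^{-K^2/C}$, which is negligible. By Cauchy–Schwarz, they contribute negligibly to the average of any quantity whose second moment is polynomially bounded in $r$.

### S4.1. Short times

We first show that

$$\sup_{|t|\le r^{3/4}}|C_{r+1}(t)-C_r(t)|\ \text{ is negligible.}\tag{S11}$$

Take a good sample and put $l=\lfloor r/4\rfloor$. Let $X$ be supported in $\Lambda_{\lfloor r/2\rfloor+2}$, with $\|X\|_\infty\le r^{o(1)}$. By (c), adding one bond at an end of the chain changes $\langle X\rangle$ to $\langle R^\dagger XR\rangle/\langle R^\dagger R\rangle$, where the denominator is at least $\xi^{-2}$. Replace $R$ by $R_l$, commute it through $X$, and apply (b). This shows that the change is negligible. Doing so at both ends, $\langle X\rangle_{r+1}-\langle X\rangle_r$ is negligible.

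By (a), we may replace $O_0(t)$ in both chains by its evolution under $H^{(l)}$. The preceding paragraph handles the terms of Eq. (11) with $|x|\le r/2$. The terms with $|x|>r/2$ are individually negligible by (b). This proves (S11).

Since also $|C_r(t)|\le Cr$, (S11) gives $|C_r(t)|\le C(1+|t|)^{4/3}$ uniformly in $r$. Hence $C_r$ converges locally uniformly and as a tempered distribution.

### S4.2. Energy fluctuations

Let $\delta H=H^{(r)}-\langle H^{(r)}\rangle_r$. We claim that, for each fixed $k$,

$$\mathbb E\langle(\delta H)^{2k}\rangle_r\le r^{k+o(1)}.\tag{S12}$$

In a good sample, expand the power into products of $2k$ centered bond terms. For each product, let $l$ be the largest distance from one of its bonds to the nearest of the others. At most $C_kr^k(l+1)^{2k}$ products have a given $l$, because their bonds fall into at most $k$ clusters. Applying (b) on both sides of the most isolated bond bounds each expectation by $C(2K)^{2k}e^{-\sqrt{l/\xi}}$. The sum over $l$ is at most $C_kr^kK^{2k}\xi^{2k+1}$, which proves (S12).

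### S4.3. Derivatives with respect to frequency

Write $C_r(t)=\int e^{i\omega t}d\nu_r(\omega)$. Let $E_i$ be the eigenvalues of $H^{(r)}$, and let $\pi_i(\beta)$ be their Gibbs weights. Rescaling the couplings by $\lambda>0$ rescales the eigenvalues and preserves the eigenvectors. So for $f\in C_c^\infty(\mathbb R\setminus\{0\})$,

$$\int f(\lambda\omega)\,d\nu_r=\lambda^{-2d}\int\rho^\lambda(J)\sum_i\pi_i(\beta/\lambda)\,Q_i\,dJ,\tag{S13}$$

where $Q_i=\sum_j(B_r)_{ij}(O_0)_{ji}f(E_j-E_i)$ does not depend on $\lambda$. By Cauchy–Schwarz, $|Q_i|\le\|B_r\|_\infty\|O_0\|_\infty\sup|f|$. We estimate the $\lambda$-derivatives of the two weights at $\lambda=1$.

For the disorder weight, expand $\partial_\lambda^j\rho^\lambda/\rho^1$ by the Leibniz rule, and group the terms by the set of couplings whose densities are differentiated. There are $O(r^j)$ groups. Each has bounded mean square, by the assumption on $\rho_a$. Different groups are orthogonal, since each differentiated factor has mean zero. Thus

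$$\mathbb E\big|\partial_\lambda^j\rho^\lambda/\rho^1\big|^2\le C_jr^j.$$

For the thermal weight, write $\pi_i(\beta+u)=\pi_i(\beta)e^{-u(\delta H)_{ii}}/\langle e^{-u\,\delta H}\rangle_r$. Differentiating and using Hölder's inequality gives

$$\sum_i\big|\partial_\lambda^j\pi_i(\beta/\lambda)\big|\le C_j\big(1+\langle|\delta H|^j\rangle_r\big).$$

Now differentiate (S13) $k$ times, and use Hölder's inequality and (S12). The result is

$$\Big|\int\omega^kf^{(k)}(\omega)\,d\nu_r\Big|\le r^{1+k/2+o(1)}\sup|f|.$$

So the distribution $\partial_\omega^k(\omega^k\nu_r)$ has total variation at most $r^{1+k/2+o(1)}$ on $\mathbb R\setminus\{0\}$, for every $k$. It follows that $\nu_r$ has a smooth density $\Phi_r/2\pi$ there, and that on each compact subset

$$|\Phi_r^{(k)}(\omega)|\le C_kr^{2+k/2}.\tag{S14}$$

### S4.4. Combining the estimates

Fix $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $u_r(t)$ be the inverse Fourier transform of $\chi(\Phi_{r+1}-\Phi_r)$. It is the convolution of $C_{r+1}-C_r$ with a fixed Schwartz function. By (S11) and the bound $|C_r|\le Cr$, it is negligible for $|t|\le r^{3/4}/2$. For larger $|t|$, integration by parts and (S14) give $|u_r(t)|\le C_kr^{2+k/2}|t|^{-k}$ for every $k$.

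Hence $\int(1+|t|)^j|u_r(t)|\,dt$ is negligible for every $j$. Every derivative of $\chi(\Phi_{r+1}-\Phi_r)$ is therefore uniformly negligible. Summing over $r$ proves the theorem. ∎

## S5. Optimality of the power of $\epsilon$: proof of Proposition 1

The moments of $\mu$ are local quantities, so we may compute them on a ring of Jordan–Wigner fermions and let $L\to\infty$. The single-particle Hamiltonian is

$$(\mathsf h\psi)_x=\tfrac i2(J_{x,1}\psi_{x+1}-J_{x-1,1}\psi_{x-1})+J_{x,2}\psi_x .$$

Let $U=e^{i\mathsf ht}$ and $(\mathsf k\psi)_x=\psi_{x+1}-\psi_{x-1}$, and let $e_x$ be the site basis. Wick's theorem gives

$$C(t)=\lim_{L\to\infty}\tfrac12\operatorname{Re}\mathbb E\big[(Ue_0)^T\mathsf k\,Ue_1\big].$$

Without disorder, $\mathsf h_0=1+\frac i2\mathsf k$, so $U_0^T\mathsf kU_0=e^{2it}\mathsf k$. Since $\|\mathsf k\|\le2$, we obtain

$$|C(t)-\tfrac12\cos2t|\le2\limsup_{L\to\infty}\mathbb E\|(U-U_0)e_0\|.\tag{S15}$$

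Let $\epsilon^2(1+|t|)\to0$. Choose an integer $M$ with $(1+|t|)/M\to0$ and $\epsilon^2M\to0$, and take $L>2M+4$. With probability tending to one, all couplings on $[-1,M+1]$ lie within $\frac12$ of $1$. We condition on this event, which preserves their independence and their means.

Fix $k$ with $\cos k\ne0$, and put $E=1-\sin k$. On this segment, the equation $\mathsf h\psi=E\psi$ propagates $v_x=(\psi_x,J_{x-1,1}\psi_{x-1})^T$ through the independent matrices

$$T_x=\begin{pmatrix}-2i(E-J_{x,2})/J_{x,1}&1/J_{x,1}\\J_{x,1}&0\end{pmatrix}.$$

The clean matrix $T$ has the distinct eigenvalues $e^{ik}$ and $-e^{-ik}$, so it is unitary for a suitable inner product. Also $\|\mathbb E(T_x-T)\|+\mathbb E\|T_x-T\|^2\le C_k\epsilon^2$.

Start from $v_0=(1,e^{-ik})^T$ and put $d_x=v_x-e^{ikx}v_0$. Then $d_{x+1}=Td_x+(T_x-T)v_x$, and independence gives

$$\mathbb E|d_{x+1}|^2\le\mathbb E|d_x|^2+C_k\epsilon^2(1+\mathbb E|d_x|^2).$$

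Hence $\mathbb E|d_x|^2\le C_k\epsilon^2M$ for $0\le x\le M$.

Let $\chi$ be a tent function on $[0,M]$ with unit $\ell^2$ norm, and put $\varphi_k(x)=\chi(x)e^{ikx}$. Then

$$\mathbb E\|\chi\psi-\varphi_k\|^2\le C_k\epsilon^2M,\qquad\mathbb E\|(\mathsf h-E)\chi\psi\|^2+\|(\mathsf h_0-E)\varphi_k\|^2\le\frac{C_k}{M^2}.$$

By Duhamel's formula, both $U\varphi_k$ and $U_0\varphi_k$ approach $e^{iEt}\varphi_k$ in mean square. The same holds without the conditioning. By Parseval's identity, translation invariance and dominated convergence,

$$\mathbb E\|(U-U_0)e_0\|^2=\int_0^{2\pi}\mathbb E\|(U-U_0)\varphi_k\|^2\,\frac{dk}{2\pi}\to0,$$

uniformly in $L$. With (S15), this proves Eq. (12).

For the last assertion, use $G(z)=-i\int_0^\infty e^{izt}C(t)\,dt$. By Eq. (12), if $K$ is a large constant and $\epsilon$ is small, then $z_0=2+iK\epsilon^2$ satisfies

$$|G(z_0)|\ge\frac1{8K\epsilon^2}.$$

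Suppose $G$ were analytic and bounded by $\epsilon^{-N}$ on $|z-2|\le\epsilon^p$. Put $y=\epsilon^p/\log(1/\epsilon)$, and consider the part of this disk below the line $\operatorname{Im}z=y$. On that line $|G|\le1/y$. The rest of the boundary has harmonic measure $O(1/\log(1/\epsilon))$ as seen from $z_0$. The two-constants theorem gives $|G(z_0)|=O(1/y)=o(\epsilon^{-2})$, which is a contradiction. ∎
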